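# Mercer eigenfunctions without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a noncompact domain, the integral operator of a Mercer kernel can be bounded and have no eigenfunction. We show that for real kernels an arbitrarily small change of the measure always produces eigenfunctions. Under Sun's boundedness assumptions alone, the reproducing kernel Hilbert space has an almost orthonormal basis whose members are exact eigenfunctions, each for its own density uniformly close to 1. If the kernel decays rapidly and the measure has polynomial growth, there is a single measure whose eigenvalues are dense in the positive spectrum. It differs from the given measure by a density that decays almost like $1/|x|$ and by point masses of small total mass. This is a dense point spectrum theorem of Naboko–Simon type that needs no symmetry and no explicit solutions. Both results fail for a complex Gaussian kernel. We do not prove that the eigenfunctions of a single measure can be made complete.

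*Keywords:* Mercer kernel; Reproducing kernel Hilbert space; Noncompact integral operator; Embedded eigenvalues; Dense point spectrum

## 1. Introduction

A real, continuous, symmetric and positive semidefinite function $K$ on the square of a metric space $(X,d)$ is called a Mercer kernel. Its sections $K_x=K(x,\cdot)$ generate a reproducing kernel Hilbert space $\mathcal H_K$ of continuous functions [2], in which $f(x)=\langle f,K_x\rangle_K$. Learning theory uses $\mathcal H_K$ as a hypothesis space and studies it through the operator

$$L_{K,\mu}f(x)=\int_XK(x,y)f(y)\,d\mu(y)$$

on $L^2(X,\mu)$, where $\mu$ is a nondegenerate Borel measure [6]. For compact $X$ and finite $\mu$, the eigenpairs of this operator give the Mercer expansion [18]

$$K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y),\tag{1.1}$$

and $\{\sqrt{\lambda_i}\phi_i\}$ is an orthonormal basis of $\mathcal H_K$.

Sun [24] extended both statements to noncompact domains. His argument requires that $L_{K,\mu}$ be bounded and that its eigenfunctions span the closure of its range. He verified this for square integrable kernels. Steinwart and Scovel [23] treated compact embeddings in general, and Carmeli, De Vito and Toigo [5] replaced (1.1) by a spectral integral. None of these results supplies eigenfunctions when the operator is not compact. The Gaussian kernel with Lebesgue measure has none.

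Since $\mathcal H_K$ does not depend on $\mu$, one may ask whether this failure survives small changes of the measure. We show that it never does for a real kernel.

* **A basis of eigenfunctions (Theorem 2).** Under Sun's Assumptions 1 and 2, $\mathcal H_K$ has a Riesz basis $\{\sqrt{\lambda_i}\phi_i\}$, quadratically close to an orthonormal basis, with $L_{K,w_i\mu}\phi_i=\lambda_i\phi_i$ and $\|w_i-1\|_\infty\le\varepsilon$. This rests on a fact about all bounded real symmetric operators (Theorem 1): near every approximate eigenvector lies an exact eigenvector of a small real diagonal perturbation.

* **Dense point spectrum for one measure (Theorem 3).** Suppose that $K$ decays faster than every power and that $\mu$ has polynomial growth. Let $h$ increase to infinity, however slowly. There is a measure $\nu=w\mu+\sum s_j\delta_{y_j}$, with $|w(x)-1|\le\min\{\varepsilon,h(|x|)/|x|\}$ and $\sum s_j\le\varepsilon$, such that the eigenvalues of $L_{K,\nu}$ are dense in its positive spectrum. Here $|x|$ is the distance from a base point.

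* **Reality is necessary (Example 2).** For a Gaussian kernel multiplied by a phase, an interval of the spectrum is free of eigenvalues for all nearby measures.

In Theorem 2 the measure depends on $i$. In Theorem 3 the eigenfunctions are not shown to be complete. Whether (1.1) itself can always be obtained from one nearby measure is left open.

The closest earlier results concern Schrödinger operators. Von Neumann and Wigner [20] embedded one eigenvalue in the continuous spectrum with a potential of size $1/|x|$. Naboko [19] and Simon [22] embedded dense sets on the half-line with potentials of size $h(|x|)/|x|$, and there the factor $h$ cannot be dropped [14]. There are versions for periodic operators [12,16], for rotationally symmetric manifolds [11] and, with one eigenvalue, for Fourier multipliers [7]. Unlike Theorem 3, these constructions prescribe the eigenvalues exactly, but they depend on ordinary differential or difference equations or on the Fourier transform. Complete systems of eigenfunctions under small perturbations are known for particular operators in dimensions one and two [3,10,21]. We know of no earlier result that assumes nothing about the spectral structure of the operator.

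We borrow several ideas. Defining a potential as a quotient $Q\psi/\psi$ goes back to [20]. Exchanging absorption for a real parameter by Cauchy averaging goes back to Lloyd [17] and is central in [21]. Lemma 2 is a form of the weak type estimate of [1]. The analytic disc in Lemma 4 is related to the extremal discs for symmetric realizations in [15]. Example 2 uses the commutator argument for quantum Hall edge states [8,9].

## 2. Eigenfunctions on general domains

In this section we work in the setting of [24]. The space $X$ is the union of an increasing sequence of compact sets of finite measure, every compact set lies in one of them, and $\mu$ is nondegenerate. All functions are real. We write $A=L_{K,\mu}$ and keep only the first two of Sun's assumptions.

**Assumption 1.** Every $K_x$ belongs to $L^2(X,\mu)$.

**Assumption 2.** The operator $A$ is bounded and positive on $L^2(X,\mu)$, and its range consists of continuous functions.

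By [24, Lemma 2], $A$ maps $L^2$ into $\mathcal H_K$ with $\|Ag\|_K^2=\langle Ag,g\rangle$. The adjoint of this map sends $K_x$ to $K_x$, so it is the inclusion $S:\mathcal H_K\to L^2$. Thus $S$ is bounded and injective, and $A=SS^*$.

To turn an approximate null vector $\psi$ of an operator $Q$ into an exact one, we would like to subtract the potential $Q\psi/\psi$. The zeros of $\psi$ prevent this. The next lemma moves them at random.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $Q$ be bounded and self-adjoint on the real space $L^2(X,\mu)$, let $\|Q\psi\|\le\delta$, and let $\alpha>0$. Then there are real functions $\psi'$ and $W$ with*

$$\|\psi'-\psi\|\le\alpha,\qquad\|W\|_\infty\le C\delta/\alpha,\qquad\|(Q-W)\psi'\|\le\delta/8.$$

**Proof.** We may assume $\delta>0$. Put $\eta=3\delta/\alpha$ and $\psi_0=1_{[-\eta,\eta]}(Q)\psi$, so that $\|\psi-\psi_0\|\le\alpha/3$. For $l\ge1$ put $\psi_l=(2\eta)^{-l}Q^l\psi_0$. Then $\|\psi_l\|\le2^{-l}\delta/\eta$. Hence $s^2=\sum_{l\ge1}\psi_l^2$ satisfies

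$$\int s^2\,d\mu\le\frac{\delta^2}{3\eta^2}=\frac{\alpha^2}{27}.$$

With independent standard Gaussian variables $\xi_l$, define

$$\psi'=\psi_0+\sum_{l\ge1}\xi_l\psi_l,\qquad\text{so that}\qquad Q\psi'=2\eta\Big(\psi_1+\sum_{l\ge1}\xi_l\psi_{l+1}\Big).$$

For almost every $x$, the value $\psi'(x)$ is Gaussian with variance $s(x)^2$. The value $Q\psi'(x)$ is Gaussian with second moment $4\eta^2s(x)^2$, so its fourth moment is at most $3(4\eta^2s(x)^2)^2$.

Let $\ell=2^{18}$ and $Z=\{x:|Q\psi'(x)|>\ell^2\eta|\psi'(x)|\}$. Where $s(x)>0$,

$$\mathbb P(x\in Z)\le\mathbb P\big(|\psi'(x)|\le s(x)/\ell\big)+\mathbb P\big(|Q\psi'(x)|>\ell\eta s(x)\big)\le\frac1\ell+\frac4{\ell^2}\le\frac2\ell.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\int_Z|Q\psi'|^2d\mu\le4\sqrt3\,\eta^2\sqrt{2/\ell}\int s^2d\mu\le\frac{\delta^2}{128}.$$

So $\int_Z|Q\psi'|^2d\mu\le\delta^2/64$ with probability at least $1/2$. Also $\|\psi'-\psi_0\|\le2\alpha/3$ with probability at least $11/12$. Fix an outcome with both properties. Put $W=Q\psi'/\psi'$ at points outside $Z$ where $\psi'\ne0$, and $W=0$ elsewhere. Then $|W|\le\ell^2\eta$ and $(Q-W)\psi'=1_ZQ\psi'$. □

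**Theorem 1.** *Let $Q,\psi,\delta,\alpha$ be as in Lemma 1. There are real functions $\psi'$ and $V$ such that*

$$Q\psi'=V\psi',\qquad\|\psi'-\psi\|\le\alpha,\qquad\|V\|_\infty\le C_0\delta/\alpha,$$

*where $C_0$ is an absolute constant.*

**Proof.** Apply Lemma 1 repeatedly. At step $k\ge0$, use the operator $Q-W_0-\dots-W_{k-1}$, the residual bound $4^{-k}\delta$ and the distance $2^{-k-1}\alpha$. The vectors converge in $L^2$, and $V=\sum W_k$ converges uniformly with $\|V\|_\infty\le4C\delta/\alpha$. □

We can now describe $\mathcal H_K$ with no assumption on the spectral type of $A$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. There are finite or countable families of numbers $\lambda_i>0$, functions $\phi_i\in\mathcal H_K$ and densities $w_i$ such that:*

(i) *$L_{K,w_i\mu}\phi_i=\lambda_i\phi_i$ and $\|w_i-1\|_\infty\le\varepsilon$, with $\|w_i-1\|_\infty\to0$ if the family is infinite;*

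(ii) *for an orthonormal basis $\{e_i\}$ of $\mathcal H_K$ and an orthonormal system $\{g_i\}$ in $L^2(X,\mu)$,*

$$\sum_i\|\sqrt{\lambda_i}\phi_i-e_i\|_K^2\le\varepsilon^2,\qquad\sum_i\|\phi_i-g_i\|_{L^2}^2\le\varepsilon^2;$$

(iii) *the closure of $\{\lambda_i\}$ contains every positive point of the essential spectrum of $A$.*

**Proof.** Write $S^*=UA^{1/2}$, where $U:(\ker A)^\perp\to\mathcal H_K$ is unitary. By the Weyl–von Neumann theorem [13, Chapter X], a self-adjoint operator on a separable Hilbert space is diagonal up to an operator of arbitrarily small Hilbert–Schmidt norm. The proof is the same over the reals. Apply it on each spectral subspace $1_{(2^{-k-1},2^{-k}]}(A)L^2$, $k\in\mathbf Z$.

We obtain an orthonormal basis $\{g_i\}$ of $(\ker A)^\perp$ such that, with $\lambda_i=\langle Ag_i,g_i\rangle$ and $\delta_i=\|\lambda_i^{-1}Ag_i-g_i\|$, the sum $\sum\delta_i^2/\lambda_i^2$ is as small as we wish. Property (iii) follows from the stability of the essential spectrum.

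Choose $\varepsilon_i\le\varepsilon/2$, tending to zero so slowly that $\alpha_i=C_0\delta_i/\varepsilon_i$ satisfies

$$\sum_i\big(\alpha_i\|A\|/\lambda_i+\delta_i\big)^2\le\varepsilon^2.$$

Theorem 1 for $Q=\lambda_i^{-1}A-1$ gives $\psi_i$ and $V_i$ with

$$A\psi_i=\lambda_i(1+V_i)\psi_i,\qquad\|\psi_i-g_i\|\le\alpha_i,\qquad\|V_i\|_\infty\le\varepsilon_i.$$

If $\delta_i=0$, take $\psi_i=g_i$ and $V_i=0$. Put $\phi_i=\lambda_i^{-1}S^*\psi_i$, $w_i=(1+V_i)^{-1}$ and $e_i=Ug_i$. Then $w_i\phi_i=\psi_i$ almost everywhere, which gives (i). Both

$$\|\phi_i-g_i\|=\|\lambda_i^{-1}A\psi_i-g_i\|\quad\text{and}\quad\|\sqrt{\lambda_i}\phi_i-e_i\|_K=\|\lambda_i^{-1/2}A^{1/2}\psi_i-g_i\|$$

are at most $\alpha_i\|A\|/\lambda_i+\delta_i$, because $\lambda_i\le\|A\|$ and $|\sqrt t-1|\le|t-1|$. This gives (ii). □

**Corollary 1.** *In Theorem 2, $\mathcal H_K$ consists of the functions $f=\sum a_i\phi_i$ with $\sum a_i^2/\lambda_i<\infty$. The norm $\|f\|_K$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $(\sum a_i^2/\lambda_i)^{1/2}$. Moreover*

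$$\Big|K(x,y)-\sum_i\lambda_i\phi_i(x)\phi_i(y)\Big|\le3\varepsilon\sqrt{K(x,x)K(y,y)},$$

*and the series converges absolutely and uniformly on compact sets.*

**Proof.** The operator $\Theta:e_i\mapsto\sqrt{\lambda_i}\phi_i$ satisfies $\|\Theta-1\|\le\varepsilon$. The series equals $\langle\Theta^*K_x,\Theta^*K_y\rangle_K$, which is continuous. Dini's theorem on the diagonal and the Cauchy–Schwarz inequality give the stated convergence. □

Lemma 1 also gives the theorem of von Neumann and Wigner on every graph.

**Corollary 2.** *Let $Q$ be a bounded real symmetric operator on $\ell^2$ of a connected locally finite graph, with $Q_{xy}=0$ when $d(x,y)>1$. For every $\lambda$ in its spectrum and every $\varepsilon>0$, there is a real $V$ with $\|V\|_\infty\le\varepsilon$ and $V(x)=O(1/|x|)$ such that $\lambda$ is an eigenvalue of $Q-V$.*

**Proof.** Assume $\lambda=0$, and start from a finitely supported unit vector $\psi^0$ with $\|Q\psi^0\|\le\delta$. Let $r_k=2^kr_0$. Suppose that $\psi^k$ is supported in $|x|\le r_k-1$ and has residual at most $4^{-k}\delta$ for the current operator. Apply Lemma 1 with $\alpha=2^{-k-2}$. Put $\psi^{k+1}=\chi\psi'$, where $\chi$ is a piecewise linear function of $|x|$ that falls from 1 at $r_k$ to 0 at $2r_k-1$.

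Since $Q$ is block tridiagonal with respect to spheres, $\|[Q,\chi]\|\le C\|Q\|/r_k$. The cutoff adds $[Q,\chi](\psi'-\psi^k)$ to the residual. If $r_0$ is large, this has norm at most $4^{-k}\delta/8$, so the induction continues. We may set $W_k=0$ for $|x|>2r_k$, and $|W_k|\le C\delta2^{-k}$. For small $\delta$, the sum $V=\sum W_k$ has the required bounds, and $\|\lim\psi^k\|\ge1/2$. □

## 3. The integral operator with an absorbing exterior

To obtain many eigenfunctions for one measure, we give the density a positive imaginary part outside a ball. We then make it real, one shell at a time. This section estimates the effect of that operation. Fix $o\in X$, and put $|x|=d(x,o)$ and $B_r=\{|x|\le r\}$. In Sections 3 and 4, $\mu$ is nondegenerate and we assume the following.

**Assumption G.** Closed balls are compact. For some $\kappa\ge0$, every ball of radius $r$ has measure at most $C(1+r)^\kappa$. For every $N$, we have $|K(x,y)|\le C_N(1+d(x,y))^{-N}$.

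Assumptions 1 and 2 then hold. Schur's test also gives $\|[A,\chi]\|\le C\operatorname{Lip}(\chi)$ and $\|1_EA1_F\|\le C_N\operatorname{dist}(E,F)^{-N}$.

We complexify all spaces. For $\nu=w\mu+\sigma$, with $w$ bounded and $\sigma$ a finite measure, define a bounded operator on $\mathcal H_K$ by

$$T_\nu f=\int f(y)K_y\,d\nu(y),\qquad\langle T_\nu f,g\rangle_K=\int f\bar g\,d\nu.$$

It is compact if $\nu$ has bounded support. For positive $\nu$, it has the same nonzero eigenvalues, spectrum and essential spectrum as $L_{K,\nu}$. Since $K$ is real, $\overline{T_\nu f}=T_{\bar\nu}\bar f=T_\nu^*\bar f$. So if $\lambda$ is real and $R=(\lambda-T_\nu)^{-1}$ exists, then

$$R^*K_y=\overline{RK_y},\qquad(RK_y)(x)=(RK_x)(y),\qquad\operatorname{Im}R=R^*T_{\operatorname{Im}\nu}R=RT_{\operatorname{Im}\nu}R^*.\tag{3.1}$$

Let $h>0$ be nondecreasing and unbounded. For $r\ge1$ put

$$M(r)=\tfrac1{16}\inf_{1\le s\le r}(r/s)^{1/6}\sqrt{h(s)},\qquad\eta_r=M(r)/r.$$

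Then $M$ is nondecreasing and unbounded, $M(64r)\le2M(r)$, $M(r)=O(r^{1/6})$ and $256M^2\le h$. All radii below are large.

A *state of radius $r$* is a measure $\nu=w\mu+\sigma$ with the following properties:

* On $B_r$, the function $w$ is real and $|w-1|\le1/2$.
* For $1\le|x|\le r$, we have $|w(x)-1|\le256M(|x|)^2/|x|$.
* Outside $B_r$, we have $w=1+i\eta_r$.
* The measure $\sigma$ is a finite sum of positive point masses in $B_{2r}$, of total mass at most 1.

A *continuation* of a state is a state of larger radius with the same $\sigma$ and the same $w$ on $B_r$.

A *probe* is a real triple $(\lambda,y,t)$ with $\lambda>0$, $y\in B_{2r}$ and $|t|\le1$, such that $R=(\lambda-T_{\nu-t\delta_y})^{-1}$ exists. We attach to it

$$u=RK_y,\qquad G=u(y),\qquad Y=\operatorname{Im}G=\eta_r\int_{|x|>r}|u|^2d\mu.$$

Then

$$(\lambda-T_\nu)u=(1-tG)K_y,\tag{3.2}$$

so our aim is to bring $G$ to the real value $1/t$.

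For a trace class operator $F$, put $[F]=\|\operatorname{Re}F\|_2+\|\operatorname{Im}F\|_1$, using the Hilbert–Schmidt and trace norms.

**Lemma 2.** *Let $F$ be holomorphic in the unit disc, with trace class values and $\operatorname{Im}F\ge0$. Put $J=\operatorname{tr}\operatorname{Im}F(0)$. For $\rho<1$ and $s>0$,*

$$\big|\{\varphi:[F(\rho e^{i\varphi})-F(0)]>sJ\}\big|\le\frac Cs,\qquad[F(z)-F(0)]\le\frac{CJ}{1-|z|}.$$

**Proof.** The mean of $\|\operatorname{Im}F\|_1$ on each circle is $J$. Up to sign, $\operatorname{Re}F-\operatorname{Re}F(0)$ is the conjugate function of $\operatorname{Im}F$. Conjugation has weak type $(1,1)$ for functions with values in a Hilbert space [4], here the Hilbert–Schmidt class. Together with Markov's inequality, this gives the first bound. The second follows from the Herglotz formula. □

By conformal mapping, the lemma applies in a half-plane. By Fatou's lemma, the first bound also holds on a bounded real interval, provided $F$ extends continuously to almost all of it.

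**Lemma 3.** (a) *Let $w,w'$ be bounded. Suppose they are real and equal on $B_r$, and their imaginary parts are bounded below by a positive constant outside $B_r$. Let $\sigma$ and $\lambda$ be real. If $\lambda-T_{w\mu+\sigma}$ is invertible, so is $\lambda-T_{w'\mu+\sigma}$.*

(b) *Consider a state of radius $r$ with $m$ probes, and let $r^*\ge r$. Let $D$ be the restriction map from $\mathcal H_K$ to $L^2(1_{B_{r^*}}\mu+\sigma+\sum_j\delta_{y_j})$. Then $\|D\|_2^2\le C(r^*)^\kappa$ and*

$$\|R_j\|\le C\big([DR_jD^*]+r\big).$$

*The constant depends only on $K$, $\mu$, $m$ and a positive lower bound for $\lambda_j$.*

**Proof.** (a) Suppose $\|f\|_K=1$ and $\|(\lambda-T_{w'\mu+\sigma})f\|\le\delta$. Taking the imaginary part of the quadratic form gives $\int_{|x|>r}|f|^2d\mu\le C\delta$. Hence $\|(\lambda-T_{w\mu+\sigma})f\|\le\delta+C\sqrt\delta$, and $\delta$ cannot be small. The same argument applies to the adjoint.

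(b) The bound on $\|D\|_2^2$ comes from integrating $K(x,x)$. Let $E$ be the restriction to $L^2(X\setminus B_r,\mu)$. By (3.1), $\|ERE^*\|\le1/\eta_r$, while $\|ERD^*\|^2$ and $\|DRE^*\|^2$ are at most $\|DRD^*\|/\eta_r$. The operator $T=T_{\nu-t\delta_y}$ has the form $D^*aD+E^*a'E$ with uniformly bounded multipliers $a,a'$. Now use $R=\lambda^{-1}+\lambda^{-2}T+\lambda^{-2}TRT$ and $1/\eta_r\le r$. □

In the next two statements, a state of radius $r$ carries $m$ probes. Their parameters $\lambda_j$ lie in a compact interval $\Lambda\subset(0,\infty)$, and $\|R_j\|\le r^a$. A real number $p$ is given. The constants $C$ and $b$ depend only on $K,\mu,m,|p|,\Lambda$. The notation $O(r^{-\infty})$ means $O(r^{-N})$ for every $N$. Its constants, and the lower threshold for $r$, may also depend on $a$ and $h$. Primes refer to the new state.

**Lemma 4.** *Fix an index $k$, a Hilbert–Schmidt operator $D$ defined on $\mathcal H_K$, and $r'\in[8r,64r]$. There is a continuation to radius $r'$ for which all the triples remain probes and*

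$$|G_j'-G_j|\le CY_j,\qquad[DR_j'D^*]\le C[DR_jD^*]\qquad(1\le j\le m),\tag{3.3}$$

$$Y_k'\le CY_k/M(r)+O(r^{-\infty}),\tag{3.4}$$

$$|G_k'-\operatorname{Re}G_k-pY_k|\le\big(1+C/M(r)\big)Y_k+O(r^{-\infty}).\tag{3.5}$$

**Proof.** Write $M=M(r)$, $\eta=\eta_r$ and $\Omega=B_{r'}\setminus B_r$, and drop the index $k$.

*Step 1: little is absorbed beyond $\Omega$.* Let $0\le\chi\le1$ vanish on $B_{4r}$, equal 1 outside $B_{8r}$, and have Lipschitz constant at most $1/r$. With $\psi=wu$, the equation for $u$ reads $\lambda u=A\psi+f$. Here $f$ is a combination of sections $K_x$ with $x\in B_{2r}$, and the absolute sum of its coefficients is at most $Cr^a$.

Take the $L^2(\mu)$ inner product with $\chi\psi$, and then imaginary parts. The terms containing $f$ or $1_{B_r}\psi$ are $O(r^{-\infty})$. Therefore

$$\lambda\eta\int\chi|u|^2d\mu\le\|[A,\chi]\|\int_{|x|>r}|\psi|^2d\mu+O(r^{-\infty})\le\frac{CY}{r\eta}+O(r^{-\infty}).$$

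Hence

$$Y_{\rm out}:=\eta\int_{|x|>r'}|u|^2d\mu\le CY/M+O(r^{-\infty}).\tag{3.6}$$

*Step 2: an analytic disc of densities.* Put $\theta=\bar u/u$, with $\theta=1$ where $u=0$. For $|\omega|<1$ define

$$w_\omega=1+i\eta\,\frac{1-\omega\theta}{1+\omega\theta}\ \text{ on }\Omega,\qquad w_\omega=w\ \text{ elsewhere}.$$

By Lemma 3(a), the resolvents $R_{j,\omega}$ exist. They are holomorphic in $\omega$ and have nonnegative imaginary parts.

Let $v=u+\omega\bar u$. A direct computation gives

$$w_\omega v=wu+\omega\overline{wu}+g,\qquad g=2i\eta\omega\,\bar u\,1_{\{|x|>r'\}}.$$

Add the equation for $u$ to $\omega$ times its complex conjugate. The kernel and the point masses are real, so

$$(1+\omega)u_\omega=v+z,\qquad z=R_\omega S^*g.\tag{3.7}$$

Write $\|f\|_\omega^2=\int|f|^2\operatorname{Im}w_\omega\,d\mu$. On $\Omega$ we have $|v|^2\operatorname{Im}w_\omega=(1-|\omega|^2)\eta|u|^2$. Thus $\|v\|_\omega^2\le(1-|\omega|^2)Y+4Y_{\rm out}$. By (3.1),

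$$\|z\|_\omega^2\le\Big|\int g\bar z\,d\mu\Big|\le2\sqrt{Y_{\rm out}}\,\|z\|_\omega.$$

Since $Y_\omega=\|u_\omega\|_\omega^2$, we obtain

$$|1+\omega|^2Y_\omega\le2(1-|\omega|^2)Y+16Y_{\rm out}.\tag{3.8}$$

Also $z(y)=\int gu_\omega\,d\mu$ by (3.1). Evaluating (3.7) at $y$ gives

$$\Big|G_\omega-\operatorname{Re}G-iY\frac{1-\omega}{1+\omega}\Big|\le\frac{2\sqrt{Y_{\rm out}Y_\omega}}{|1+\omega|}.\tag{3.9}$$

Take $\omega=(1-1/M)e^{i\varphi}$ with $|\tan(\varphi/2)-p|\le1$. On this arc, $|1+\omega|$ is bounded below and $i(1-\omega)/(1+\omega)=\tan(\varphi/2)+O(1/M)$. So (3.6), (3.8) and (3.9) give (3.4) and (3.5) for the density $w_\omega$. Apply Lemma 2 to the $2m$ functions $G_{j,\omega}$ and $DR_{j,\omega}D^*$. It provides a point of the arc at which (3.3) holds too. Fix that point.

*Step 3: making the density real.* On $\Omega$, replace $w_\omega$ by $\operatorname{Re}w_\omega+s\operatorname{Im}w_\omega$. The value $s=i$ changes nothing. The resolvents exist for $\operatorname{Im}s>0$ by Lemma 3(a). The perturbation is compact, so by the analytic Fredholm theorem they also exist for real $s$ outside a discrete set.

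Lemma 2 gives $s\in[-1,1]$ for which each $G_{j,\omega}$ moves by at most $CY_{j,\omega}$, and each $[DR_{j,\omega}D^*]$ grows by at most a factor $C$. The new density is real on $\Omega$. There it differs from 1 by at most $4M\eta\le256M(|x|)^2/|x|$.

Finally, replace $1+i\eta_r$ by $1+i\eta_{r'}$ outside $B_{r'}$. The points $i\eta_r$ and $i\eta_{r'}$ are at bounded hyperbolic distance. By Lemma 3(a) and the second bound of Lemma 2, this change obeys the same estimates as the previous one. Both changes therefore preserve (3.3)–(3.5), with a larger $C$. □

Each shell gains the large factor $M(r)$ for one probe and loses only a fixed factor for the others. We can therefore treat the probes in turn.

**Proposition 1.** *For every $r'\in[r^{1.1},r^{1.3}]$, there is a continuation to radius $r'$ such that, for all $j$,*

$$\|R_j'\|\le r^b\|R_j\|,\qquad Y_j'=O(r^{-\infty}),\qquad|G_j'-G_j|\le CY_j+O(r^{-\infty}),$$

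$$\|u_j'-u_j\|_K\le C\|R_j'\|\sqrt{rY_j}.$$

*For the last probe we also have*

$$|G_m'-\operatorname{Re}G_m-pY_m|\le2Y_m+1.\tag{3.10}$$

**Proof.** Divide $B_{r'}\setminus B_r$ into $n\asymp\log r$ shells whose radii have ratios in $[8,64]$. Apply Lemma 4 successively, with $k$ running cyclically through the indices and starting at $m$. Use the operator $D$ of Lemma 3(b), with $r^*=r'$.

At every stage, $[DR_jD^*]$ is at most $2C^n\|D\|_2^2$ times the initial value of $\|R_j\|$. That initial value is bounded below by a positive constant. So Lemma 3(b) gives the resolvent bound at every stage, and Lemma 4 remains applicable with exponent $a+b$.

During one cycle, $Y_j$ grows by at most a constant factor. At the end of the cycle, it is at most $C/M(r)$ times its value at the start, plus $O(r^{-\infty})$. The number of cycles is comparable to $\log r$, and $M(r)\to\infty$. Hence $Y_j'=O(r^{-\infty})$.

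Summing the first bound in (3.3) as a geometric series bounds $G_j'-G_j$. After the first shell, the same sum for $j=m$ is at most $CY_m/M(r)+O(r^{-\infty})$. Together with (3.5), this gives (3.10).

Finally, $u_j'-u_j=R_j'S^*((w'-w)u_j)$. The function $w'-w$ is bounded and vanishes on $B_r$, and $\int_{|x|>r}|u_j|^2d\mu\le rY_j$. □

## 4. One measure with dense point spectrum

In this section we first improve approximate eigenfunctions that are already present, and then add new ones. A probe in a state of radius $r$ has *type $(a,N)$* if

$$t\ne0,\qquad\|R\|\le r^a,\qquad|G-1/t|\le r^{-N}.$$

In that case $Y\le r^{-N}$.

**Lemma 5.** *Consider a state of radius $r$ with $m$ probes of types $(a_j,N_j)$. Suppose that $a_j\ge20(b+1)$ and $N_j\ge20a_j$, where $b$ is given by Proposition 1 with $p=0$. Suppose also that $K(y_j,y_j)\ge c$ and $[\lambda_j-c,\lambda_j+c]\subset\Lambda$ for some $c>0$. Assume that $r$ exceeds a threshold determined by these constants and by $K,\mu,h$.*

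*Then, for every $N$ and every sufficiently large $r^*$, there is a continuation to radius $r^*$ with probes $(\lambda_j^*,y_j,t_j)$ of types $(a_j,N)$, such that*

$$|\lambda_j^*-\lambda_j|+\|u_j^*-u_j\|_K\le1/r.$$

**Proof.** We describe one round, from radius $r$ to any $r'\in[r^{1.1},r^{1.3}]$. Apply Proposition 1. A probe that had type $(a,N)$ now satisfies

$$\|R\|\le r^{a+b},\qquad|G-1/t|\le r^{1-N},\qquad Y=O(r^{-\infty}).$$

By (3.1), $\operatorname{Im}u=(\operatorname{Im}R)K_y$, so $\|\operatorname{Im}u\|_K^2\le\|R\|Y$. Hence

$$\frac{dG}{d\lambda}=-\langle u,\bar u\rangle_K=-\|u\|_K^2+O(r^{-\infty}).$$

The norm $\|u\|_K$ is bounded below, because $K(y,y)\ge c$. Increase $\lambda$ by $\operatorname{Re}(G-1/t)/\|u\|_K^2$. This changes neither the state nor the other probes.

By the Neumann series, the new resolvent has norm at most $2r^{a+b}\le(r')^a$. The new error is at most

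$$Cr^{2-2N}r^{3(a+b)}+O(r^{-\infty})\le r^{-1.8N}\le(r')^{-1.3N}.$$

So the round turns type $(a,N)$ into type $(a,1.3N)$. It moves $\lambda$ and $u$ by at most $r^{-N/3}$ in total.

Every large $r^*$ can be reached by such rounds. As $r^*$ grows, arbitrarily many of them take place beyond any given radius. Use the early rounds only to preserve the types. Use the later ones, beyond the necessary thresholds, to raise the second exponents to the required value. The total movement is at most $1/r$. □

A state with probes is called *good* if it satisfies the hypotheses of Lemma 5. The next lemma finds a location for a new probe.

**Lemma 6.** *Let $f\in C_c^\infty(0,\infty)$ with $0\le f\le1$, and suppose $f$ is nonzero at some point of the essential spectrum of $A$. There are $c>0$ and points $y$ with $|y|$ arbitrarily large such that $\langle f(T_\mu)K_y,K_y\rangle_K\ge c$.*

**Proof.** The operator $Af(A)$ is not compact. Its kernel is

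$$k(x,y)=\langle f(T_\mu)K_y,K_x\rangle_K=(f(A)K_y)(x),$$

and $|k(x,y)|^2\le Ck(y,y)$.

By Schur's test, the iterated commutators of $A$ with a bounded 1-Lipschitz function have norms bounded in terms of their order alone. The same holds for $f(A)$, by Duhamel's formula for $e^{itA}$ and Fourier inversion. Apply this to truncations of $d(\cdot,y)$. It gives $\|(1+d(\cdot,y))^Nk(\cdot,y)\|_{L^2}\le C_N$ for all $N$, uniformly in $y$. Hence, for $\rho\ge1$,

$$\int|k(x,y)|\,d\mu(x)\le C\rho^\kappa\sqrt{k(y,y)}+C/\rho.$$

If $k(y,y)$ tended to zero at infinity, Schur's test would give $\|Af(A)1_{X\setminus B_n}\|\to0$. Since $Af(A)1_{B_n}$ is Hilbert–Schmidt, $Af(A)$ would be compact. □

**Proposition 2.** *Consider a good state of radius $r_0$ with $m-1$ probes. Let $I$ be an open interval that has compact closure in $(0,\infty)$ and meets the essential spectrum of $A$. Let $0<\gamma<1-\sigma(X)$. After enlarging $\Lambda$, there is a good state with $m$ probes and with arbitrarily large radius $r'$ such that:*

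(i) *$w$ is unchanged on $B_{r_0}$, and $\sigma$ gains one point mass of size at most $\gamma$;*

(ii) *for $j<m$, $y_j$ and $t_j$ are unchanged, and $\lambda_j$ and $u_j$ move by at most $2/r_0$;*

(iii) *$[\lambda_m-4/r',\lambda_m+4/r']\subset I$.*

**Proof.** We first record the effect on an old probe of adding $s\delta_y$ to $\nu$. Put $g_j=(R_jK_y)(y)$. The new resolvent is

$$v\mapsto R_jv+\frac{s\,(R_jv)(y)}{1-sg_j}R_jK_y,\qquad\text{and }G_j\text{ increases by }\frac{s\,u_j(y)^2}{1-sg_j}.\tag{4.1}$$

Every interval of length $\ell$ in $[-1,1]$ contains a point $s$ with

$$|1-sg_j|\ge\ell/(8m)\qquad(j<m).\tag{4.2}$$

Indeed, an index with $|g_j|\le1/2$ excludes nothing, and any other index excludes a set of length at most $\ell/(2m)$.

Take $f$ supported in $I$, and $c$, as in Lemma 6. Enlarge $\Lambda$ to contain a neighborhood of $\bar I$. Below we fix small numbers $\tau\le\gamma/3$ and $\beta\le\tau$, then $|p|$, and then a large exponent $N_1$. The point $y$ from Lemma 6 is chosen last, with $r=|y|/2$ large. In bounds of the form $r^C$, the exponent $C$ is independent of $N_1$ and $r$.

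*Step 1: a preliminary point mass.* By Lemma 5, continue to radius $r$ with the old probes of types $(a_j,N_1)$. Evaluate the equation for $u_j$ at $y$. The part of the measure in $B_r$ and the source $K_{y_j}$ contribute $O(r^{-\infty})$. The exterior contributes at most $C\sqrt{rY_j}$. Thus $|u_j(y)|\le r^{1-N_1/2}$.

Add $s\delta_y$, where $s\in[\tau,2\tau]$ satisfies (4.2). By (4.1), we now have

$$\|R_j\|\le r^C,\qquad|G_j-1/t_j|\le r^{C-N_1},\qquad|u_j(y)|\le r^{C-N_1/2},\tag{4.3}$$

and $u_j$ has moved by at most $r^{C-N_1/2}$. Call the resulting state $\nu$.

*Step 2: the choice of $\lambda_m$.* For $\operatorname{Im}z<0$ put

$$G(z)=\langle(z-T_\nu)^{-1}K_y,K_y\rangle_K,\qquad\tilde G=\frac G{1-i\beta G}.$$

The function $\tilde G$ is the same matrix element for $\tilde\nu=\nu+i\beta\delta_y$. It satisfies $\operatorname{Im}\tilde G\ge0$ and $|\tilde G|\le1/\beta$. So it is the Cauchy transform of a positive measure $\pi_y$ of mass $K(y,y)$. The density of $\pi_y$ is $\pi^{-1}\operatorname{Im}\tilde G(\lambda-i0)\le1/(\pi\beta)$.

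We claim that $\int f\,d\pi_y\ge c/2$ when $\tau$ is small and $r$ is large. Replace $f$ by its Poisson integral at a small fixed height. It then suffices to compare $\tilde G(z)$ with $\langle(z-T_\mu)^{-1}K_y,K_y\rangle_K$ on a fixed compact subset of the lower half-plane. The difference is at most

$$C\,\|T_{\tilde\nu-\mu}(z-T_\mu)^{-1}K_y\|_K.$$

Outside a large fixed ball, $\tilde\nu-\mu$ gives an operator whose norm is at most $C\tau$ plus an arbitrarily small quantity. The contribution of the fixed ball tends to zero as $|y|\to\infty$. This is because $K_y\to0$ weakly, and restriction to the ball is a compact map from $\mathcal H_K$ to the continuous functions. The claim follows.

Put $c'=\pi c/(4|I|)$. By the claim, $\operatorname{Im}\tilde G\ge c'$ on a subset of $\operatorname{supp}f$ of Lebesgue measure at least $\pi\beta c/4$.

The operator $T_\nu$ is a compact perturbation of $(1+i\eta_r)T_\mu$. Hence $\lambda-T_\nu$ is invertible for all $\lambda>0$ outside a discrete set. Apply Lemma 2 to $D(z-T_\nu)^{-1}D^*$, with base point $-i$ and with $D$ as in Lemma 3(b). Together with that lemma, it gives $\|(\lambda-T_\nu)^{-1}\|\le r^{\kappa+2}$ for $\lambda\in I$ outside a set of measure $O(1/r)$.

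For large $r$, choose $\lambda_m\in\operatorname{supp}f$ with both properties. Then $(\lambda_m,y,0)$ is a probe. Since $\operatorname{Im}\tilde G(\lambda_m)\le Y_m+\beta|G_m|^2$,

$$Y_m\ge c'/2\qquad\text{or}\qquad|G_m|\ge\sqrt{c'/(2\beta)}.\tag{4.4}$$

*Step 3: making $G_m$ large and almost real.* We fix $\beta$ and $|p|\ge3$ so that both $\sqrt{c'/(2\beta)}$ and $(|p|-2)c'/2$ exceed $5/\tau+1$. Give $p$ the sign of $\operatorname{Re}G_m$. Apply Proposition 1 to all $m$ probes, with $r'=r^{1.1}$. By (3.10) and (4.4),

$$|G_m'|\ge|\operatorname{Re}G_m|+(|p|-2)Y_m-1\ge5/\tau,\qquad Y_m'=O(r^{-\infty}).$$

For $j<m$, the function $u_j$ moves by at most $r^{C-N_1/2}$, and (4.3) persists with a larger $C$.

Let $b$ be valid in Proposition 1 both for this $p$ and for $p=0$. Put $a_m=20(b+1)+\kappa+2$. Then $\|R_m'\|\le r^{a_m}$.

*Step 4: the final point mass.* Choose $t_m$ satisfying (4.2) in the interval of length $r^{-30a_m}$ centered at $1/\operatorname{Re}G_m'$. Add $t_m\delta_y$ to the state. The total mass added at $y$ is $s+t_m\in[\tau/2,3\tau]$.

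The probe $(\lambda_m,y,t_m)$ in the new state has resolvent $R_m'$. Since $|G_m'|\le Cr^{a_m}$, we have $t_m\ne0$ and

$$|G_m'-1/t_m|\le Cr^{-28a_m}\le(r')^{-20a_m}.$$

So this probe has type $(a_m,20a_m)$. Also $K(y,y)\ge c$.

For the old probes, (4.1) and (4.2) again preserve (4.3) with a larger $C$, and $u_j$ moves by at most $r^{C-N_1/2}$. This final exponent $C$ is independent of $N_1$. Put $a'=\max\{C,a_m\}$, and take $N_1$ large in terms of $a'$. The old probes then have type $(a',20a')$. All these constants were fixed before $r$, so the state is good when $r$ is large. Properties (i)–(iii) also hold for large $r$. □

**Theorem 3.** *Let $K$ be a real Mercer kernel and $\mu$ a nondegenerate measure satisfying Assumption G. Let $0<\varepsilon\le1/2$, and let $h>0$ be nondecreasing and unbounded. There is a measure*

$$\nu=w\mu+\sum_js_j\delta_{y_j},\qquad|w(x)-1|\le\min\Big\{\varepsilon,\frac{h(|x|)}{|x|}\Big\},\qquad s_j\ge0,\qquad\sum_js_j\le\varepsilon,$$

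*such that $L_{K,\nu}$ and $L_{K,\mu}$ have the same positive essential spectrum, and the eigenvalues of $L_{K,\nu}$ are dense in its positive spectrum.*

**Proof.** If $A$ has no positive essential spectrum, take $\nu=\mu$. Otherwise, enumerate as $I_1,I_2,\dots$ the open intervals with positive rational endpoints that meet the essential spectrum.

Start from a state with no probes, no point masses, and $w=1$ on $B_{r_0}$. Choose $r_0$ so large that $256M(r)^2/r\le\varepsilon$ for $r\ge r_0$. Apply Proposition 2 successively, with the intervals $I_m$ and with $\gamma=2^{-m}\varepsilon$. This gives good states $\nu_m$ with radii $r_m\ge2r_{m-1}$.

The densities converge uniformly to a real $w$ that obeys the stated bound and tends to 1 at infinity. The point masses converge in total variation. Hence $T_{\nu_m}\to T_\nu$ in norm. The operator $T_\nu-T_\mu$ is compact, which gives the assertion about essential spectra.

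Fix $j$. By (ii) and (iii) of Proposition 2, $\lambda_j$ converges to a point of $I_j$, and $u_j$ converges in $\mathcal H_K$. In every good state, $|G_j-1/t_j|\le1/r_m$. Passing to the limit in (3.2) gives

$$T_\nu u_j=\lambda_ju_j,\qquad u_j(y_j)=1/t_j\ne0.$$

So every $I_j$ contains an eigenvalue of $L_{K,\nu}$. The positive points of the spectrum outside the essential spectrum are eigenvalues already. □

## 5. Examples of Gaussian kernels

In this section we compare the Gaussian kernel with a complex kernel whose modulus is Gaussian.

**Example 1.** *Let $X=\mathbf R^n$, $K(x,y)=e^{-|x-y|^2/c^2}$ and $d\mu=\rho(x)\,dx$, where $\rho$ is bounded and positive almost everywhere. Then Assumption G holds, so Theorems 2 and 3 apply.*

The example in [24] requires $\rho\in L^2(\mathbf R^n)$. Here $\rho$ needs no decay, regularity or symmetry. For $\rho=1$, the operator is a Fourier multiplier with spectrum $[0,(c\sqrt\pi)^n]$ and no eigenfunctions. The measure of Theorem 3 has eigenvalues dense in that interval.

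**Example 2.** *For $z=(x,y)$ and $z'=(x',y')$ in $\mathbf R^2$, let*

$$K(z,z')=\frac1{2\pi}\exp\Big(-\frac{|z-z'|^2}4+\frac i2(x+x')(y-y')\Big),\qquad d\mu=(1+1_{\{x>0\}})\,dx\,dy.$$

*This kernel is Hermitian and positive semidefinite, Assumption G holds, and the positive spectrum of $L_{K,\mu}$ is $[1,2]$. There is $\varepsilon>0$ such that $L_{K,\nu}$ has no eigenvalue in $[5/4,7/4]$ whenever $\nu\ge0$ and $|\nu-\mu|$ gives every unit square mass at most $\varepsilon$. Hence Theorems 2 and 3 fail for complex kernels.*

**Proof.** For a Schwartz function $g$, put

$$V_g\varphi(x,y)=(2\pi)^{-1/2}\int e^{iky}g(x-k)\varphi(k)\,dk.$$

For $g(x)=\pi^{-1/4}e^{-x^2/2}$, this map is an isometry from $L^2(\mathbf R)$ into $L^2(\mathbf R^2)$, and its range has reproducing kernel $K$. We use it to identify $\mathcal H_K$ with $L^2(\mathbf R)$. By Plancherel's theorem in $y$, the operator $T_\mu$ is multiplication by

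$$m(k)=1+\int_0^\infty g(x-k)^2dx.$$

This function increases from 1 to 2, with $m'=g^2>0$.

For any Schwartz function $g_1$, the kernel of $V_{g_1}V_{g_1}^*$ decays rapidly. Schur's test therefore gives

$$\int|V_{g_1}\varphi|^2\,d|\nu-\mu|\le\varepsilon\,q(g_1)^2\|\varphi\|^2,\tag{5.1}$$

where $q$ is a fixed Schwartz seminorm. In particular, $\|T_\nu-T_\mu\|=O(\varepsilon)$.

Let $U_t\varphi=\varphi(\cdot-t)$. Then $V_gU_t\varphi=e^{ity}V_{g(\cdot-t)}\varphi$. By (5.1), the family $T(t)=U_t^*T_\nu U_t$ is differentiable in norm, and $\|T'(0)-m'\|=O(\varepsilon)$.

Suppose that $T_\nu\varphi=\lambda\varphi$, with $\|\varphi\|=1$ and $\lambda\in[5/4,7/4]$. Then $\langle(T(t)-T(0))\varphi,U_t^*\varphi\rangle=0$. Divide by $t$ and let $t\to0$. This gives $\int m'|\varphi|^2dk=O(\varepsilon)$.

On the other hand, $\|(m-\lambda)\varphi\|=O(\varepsilon)$. For small $\varepsilon$, at least half the mass of $|\varphi|^2$ therefore lies in the compact set $\{9/8\le m\le15/8\}$. On that set, $m'$ has a positive lower bound. This is a contradiction when $\varepsilon$ is small. □
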